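# Optimal Hardness of Stationarity Testing for Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and So proved that testing Clarke stationarity of a difference $h-g$ of convex piecewise affine (PA) functions is NP-hard when $h$ and $g$ have two nested layers of sums and maxima. Ye proved W[1]-hardness in the dimension for the same model. We lower the depth to one in both results and determine the exact approximation threshold. For $1$-Lipschitz $h,g$ and $0\le\alpha\le\beta$, separating $\alpha$-stationary points from points that are not $\beta$-stationary takes polynomial time if $\beta\ge1+\alpha/2$. Otherwise it is strongly NP-hard and W[1]-hard.

The threshold follows from a more general theorem. Even if $\partial h$ and $\partial g$ are arbitrarily close to prescribed compact convex sets, it is hard to distinguish the largest possible Clarke subdifferential from the smallest. Hence compatibility, which characterizes the exact sum rule, also characterizes local tractability unless $\mathsf P=\mathsf{NP}$. We give applications to a single ReLU neuron and to near-approximate stationarity.

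**Keywords:** Clarke Stationarity; Piecewise Affine Functions; Hardness of Approximation; Parameterized Complexity; Sum Rule

## 1 Introduction

One gradient evaluation tells us how far a point is from being stationary for a smooth function. For a locally Lipschitz function $f$, the corresponding quantity is $\operatorname{dist}(0,\partial f(x))$. Here the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$. The point $x$ is *$\varepsilon$-stationary* if this distance is at most $\varepsilon$.

We ask how well this distance can be approximated when $f=h-g$ for convex PA functions $h,g$. The input model is the $n$-layer multi-composite ($n$-MC) form of [14]. A $1$-MC function is a sum of maxima of affine functions, and an $n$-MC function is a sum of maxima of $(n-1)$-MC functions.

**Motivation.** The known lower bounds concern depth two and above.

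**Fact 1.1** ([14, Theorem 3.1(b)]; [15, Theorem 4.1]). *Fix $\varepsilon\in[0,1/2)$. For $2$-MC functions $h,g:\mathbb R^d\to\mathbb R$, deciding whether the origin is $\varepsilon$-stationary for $h-g$ is strongly NP-hard and W[1]-hard in $d$.*

On the algorithmic side, the *sum rule relaxation* (SRR) of [14] replaces $\partial(h-g)(x)$ by the larger set $\partial h(x)-\partial g(x)$ and runs in polynomial time. It is exact precisely when the two convex subdifferentials satisfy a geometric condition called *compatibility*.

These results leave a gap. Fact 1.1 does not cover depth one, which is the form arising from two-layer ReLU networks. It does not identify the attainable accuracy, and the Lipschitz constants in its reductions grow with the instance. Moreover, incompatibility shows only that one particular algorithm fails.

> *Where the sum rule fails, can any efficient algorithm do better than SRR?*

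### 1.1 Our Results

| | Depth | Hard gap | Lipschitz constants | Hardness |
|---|---|---|---|---|
| Tian and So [14] | $2$ | $0$ versus $1/2$ | growing | strongly NP-hard |
| Ye [15] | $2$ | $0$ versus $1/2$ | growing | W[1]-hard |
| Theorem 3.2 | $1$ | $\alpha$ versus any $\beta<1+\alpha/2$ (optimal) | $1$ | both |

#### 1.1.1 Negative Results

For compact convex sets $A,B$ with support functions $\sigma_A,\sigma_B$, the *Demyanov difference* [4, 12] is
$$D(A,B):=\partial(\sigma_A-\sigma_B)(0).$$
If $\partial h(0)$ and $\partial g(0)$ are close to $A$ and $B$, then $\partial(h-g)(0)$ lies between $D(A,B)$ and $A-B$, up to a small error (Proposition 4.1). Our main theorem says that these two extremes are hard to tell apart.

**Theorem** (Informal; cf. Theorem 3.1). *Fix any $A,B$ and $\eta>0$. For $1$-MC functions whose subdifferentials at the origin are within $\eta$ of $A$ and $B$, it is strongly NP-hard and W[1]-hard to distinguish*
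$$A-B\subseteq\partial(h-g)(0)\qquad\text{from}\qquad\partial(h-g)(0)\subseteq D(A,B)+\eta\mathbb B.$$

When $A$ and $B$ are zonotopes, or limits of zonotopes, NP-hardness holds with only two terms in each maximum. Taking $A$ and $B$ to be intervals gives the last row of the table. Depth one is minimal, since the test is polynomial when $h$ and $g$ are single maxima [15, Appendix A.3].

#### 1.1.2 Positive Results

Three statements match the lower bounds.

- SRR solves the gap problem whenever $\beta\ge1+\alpha/2$ (Theorem 3.2).
- Compatibility extends to arbitrary compact convex sets, and SRR is arbitrarily accurate near every compatible pair. Near every other pair, testing is NP-hard (Theorem 4.3).
- With two terms in each maximum, additive approximation is fixed-parameter tractable in $d$ by a randomized algorithm (Proposition 4.4). This explains why our W[1]-hard instances use larger maxima.

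### 1.2 Our Techniques

The reductions behind Fact 1.1 use an outer maximum to turn one exceptional direction into a large change of the gradient. Shrinking part of that gadget would give some constant normalized gap, but still at depth two. At depth one the gradient is a sum of simple terms, and we make almost all of them change together.

Our functions are, up to correction terms,
$$h(u,w)=\mathbb E_j\,\sigma_A(u+P_j(w)),\qquad g(u,w)=\mathbb E_j\,\sigma_B(u+Q_j(w)).$$
For a yes-instance, $w$ can move the arguments of $\sigma_A$ and $\sigma_B$ independently, for almost all $j$ at once. The gradients then reach all extreme points of $A-B$, approximately. For a no-instance, convex sets cannot distinguish the distributions of $P_j(w)$ and $Q_j(w)$. Every gradient is then close to an average of gradients of $\sigma_A-\sigma_B$.

We build the maps $P_j,Q_j$ from an object that we call a *switch*. One switch comes from Max-Cut and is linear. Another comes from Clique and has low dimension.

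### 1.3 Related Work and Organization

**Stationarity testing.** The closest works are [14] and [15]. They also treat Fréchet stationarity and the max–min representation, which we do not consider. Froese et al. [7] prove parameterized hardness for the related problem of zonotope containment. The Demyanov difference and the inclusions in Lemma 2.2 are classical [4, 12].

**Sources of the techniques.** Our linear switch is a variant of known hardness results for learning halfspaces. Tensoring a linear system and adding random combinations of its equations as noise follows [1, 6, 10]. Ghoshal and Saket [9] obtain soundness against every function of constantly many halfspaces. We prove directly the variant that we need, using a sampling argument of the kind in [8].

The Clique switch combines the parabola encoding of vertices, also used in [15], with the polynomial multiplication test familiar from algebraic PCPs. The averaging in Lemma 3.6 is a variant of the standard regularization of support functions [13].

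**Organization.** Section 2 fixes notation. Section 3 proves the hardness theorem and the threshold. Section 4 relates them to the sum rule, and Section 5 gives applications.

## 2 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. Probabilities and expectations over an index refer to the uniform distribution.

A *body* is a nonempty compact convex set, possibly with empty interior. We put $A-B=\{a-b:a\in A,b\in B\}$. The Hausdorff distance between bodies satisfies
$$d_H(A,B)=\max_{\|e\|\le1}|\sigma_A(e)-\sigma_B(e)|.$$
A *zonotope* is a Minkowski sum of segments, and a *zonoid* is a Hausdorff limit of zonotopes. A $1$-MC function is *binary* if each of its maxima has at most two terms. "Homogeneous" means positively homogeneous of degree one.

For $d\ge k$, we identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subseteq\mathbb R^d$. Given bodies $A,B\subseteq\mathbb R^k$, convex functions $h,g:\mathbb R^d\to\mathbb R$ are *$\eta$-close to $(A,B)$* if
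$$d_H(\partial h(0),A)\le\eta,\qquad d_H(\partial g(0),B)\le\eta.$$

### 2.1 Nonsmooth Analysis

**Fact 2.1** ([3, Chapter 2]). *For locally Lipschitz $f$, the set $\partial f(x)$ is a body with support function*
$$f^\circ(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+te)-f(y)}t.$$
*It is unchanged if any null set is excluded when taking limits of gradients. Moreover, $\partial(f_1\pm f_2)(x)\subseteq\partial f_1(x)\pm\partial f_2(x)$.*

**Lemma 2.2.**

(a) *Let $f$ be Lipschitz and homogeneous. Then $\partial f(0)$ is the closed convex hull of the gradients on any full-measure set of differentiability points. Also $\partial f(y)\subseteq\partial f(0)$ for every $y$, and $f^\circ(0;e)=\sup_y[f(y+e)-f(y)]$.*

(b) *Let $h,g$ be finite convex functions. Put $f=h-g$, $A=\partial h(x)$, $B=\partial g(x)$, and $\varphi=\sigma_A-\sigma_B$. Then*
$$f^\circ(x;e)\ge\varphi(y+e)-\varphi(y)\quad\text{for all }y,e.\tag{1}$$
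*Consequently, $D(A,B)\subseteq\partial f(x)\subseteq A-B$.*

*Proof.* Part (a) follows from Fact 2.1, because $\nabla f(ty)=\nabla f(y)$ for $t>0$ and the difference quotients rescale. For (b), the directional derivative of $f$ at $x$ is $\varphi$. Hence $[f(x+ty+te)-f(x+ty)]/t$ tends to the right side of (1). The inclusions follow from (a) and Fact 2.1. ∎

### 2.2 Facts from Complexity Theory

**Fact 2.3** ([14, Proposition A.1]). *For MC functions $h,g$ of any depth with rational data, and rational $x,\varepsilon$, one can decide in polynomial time whether $\operatorname{dist}(0,\partial h(x)-\partial g(x))\le\varepsilon$.*

**Fact 2.4** ([2, 11]). *There are rationals $0<c_{\rm no}<c_{\rm yes}\le1$ for which the following is NP-hard: distinguish graphs with a cut containing at least a $c_{\rm yes}$ fraction of the edges from graphs in which every cut contains at most a $c_{\rm no}$ fraction.*

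Detecting a $\kappa$-clique in an $n$-vertex graph is W[1]-hard in $\kappa$ [5]. As in [15], the *Clique hypothesis* states that this problem has no deterministic algorithm with running time $\rho(\kappa)n^{o(\kappa)}$ for any computable $\rho$.

## 3 Computational Complexity

We first state the results. Their proofs are in Sections 3.3 and 3.4.

### 3.1 Hardness Near Every Pair of Bodies

**Theorem 3.1** (Main theorem). *Fix bodies $A,B\subseteq\mathbb R^k$ and $\eta>0$. Consider homogeneous $1$-MC functions $h,g:\mathbb R^d\to\mathbb R$ with rational data that are $\eta$-close to $(A,B)$, and the two cases*
$$\textsf{Yes}:\ A-B\subseteq\partial(h-g)(0),\qquad\textsf{No}:\ \partial(h-g)(0)\subseteq D(A,B)+\eta\mathbb B.$$

(a) *Distinguishing the cases is strongly NP-hard. If $A$ and $B$ are zonoids, this holds for binary $h,g$.*

(b) *Distinguishing the cases is W[1]-hard in $d$. Under the Clique hypothesis, it has no deterministic algorithm with running time $\rho(d)s^{o(d)}$, where $s$ is the input size and $\rho$ is computable.*

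The cases are mutually exclusive when $\eta<d_H(A-B,D(A,B))$, which is the range of interest. Our reductions are valid for every $\eta$.

### 3.2 The Approximation Threshold

**Theorem 3.2** (Sharp threshold). *Fix rationals $0\le\alpha\le\beta$. Given $1$-Lipschitz MC functions $h,g$ and a point $x$, with rational data, consider distinguishing*
$$\operatorname{dist}(0,\partial(h-g)(x))\le\alpha\qquad\text{from}\qquad\operatorname{dist}(0,\partial(h-g)(x))>\beta.$$

(a) *If $\beta\ge1+\alpha/2$, SRR solves the problem in polynomial time at every depth.*

(b) *If $\beta<1+\alpha/2$, the problem is strongly NP-hard for binary $1$-MC functions. For general $1$-MC functions, the lower bounds of Theorem 3.1(b) also hold.*

To recover Fact 1.1, take $\alpha=0$ and $\beta=1/2$, and multiply the functions by a suitable integer. This gives its conclusion with integer data, at depth one, for every fixed $\varepsilon\ge0$.

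The hard instances are homogeneous. By Lemma 2.2(a), the gap is unchanged if $\partial f(0)$ is replaced by $\bigcup_{\|y\|\le\delta}\partial f(y)$ or by its convex hull. Part (b) therefore also covers near-approximate and Goldstein stationarity at every radius $\delta$.

### 3.3 Proof of Theorem 3.1

**Definition 3.3** (Switch). A *switch* on $\mathbb R^N$ is a list $(p_j,q_j)_{j\in[J]}$ of functions, each given as a maximum of rational linear forms. It is *linear* if each function is a single form. For $m\in\mathbb N$ and $\gamma\in(0,1)$, the switch is:

- *$\gamma$-on* if some $w^*$ satisfies $\Pr_j[p_j(w^*)=1,\ q_j(w^*)=0]\ge1-\gamma$;
- *$(m,\gamma)$-off* if, for all $w_1,\dots,w_m\in\mathbb R^N$ and all convex $C\subseteq\mathbb R^m$,
$$\Big|\Pr_j\big[(p_j(w_i))_{i\in[m]}\in C\big]-\Pr_j\big[(q_j(w_i))_{i\in[m]}\in C\big]\Big|\le\gamma.$$

By homogeneity, multiplying all the functions by one positive number preserves both properties.

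#### 3.3.1 A Linear Switch

**Lemma 3.4.** *Fix $m,\gamma$. There is a polynomial-time map from graphs to linear switches with integer coefficients bounded by a constant, with the following properties. The yes-instances of Fact 2.4 give $\gamma$-on switches, with $w^*\in\{0,1\}^N$. The no-instances give $(m,\gamma)$-off switches.*

*Proof.* **Step 1: a linear system.** Introduce a variable $w_0$ and a variable $w_a$ for every vertex $a$. For every edge $ab$, list the two forms $w_a-w_b\pm w_0$. Denote their coefficient vectors by $\ell_i$. Fix a rational $0<\tau<1-c_{\rm no}/c_{\rm yes}$, and put
$$\mu=1-\frac{c_{\rm yes}}2,\qquad\nu=1-\frac{c_{\rm no}}{2(1-\tau)}>\mu.$$
For a yes-instance, the indicator of a large cut gives a $0/1$ vector with
$$w_0^*=1,\qquad\Pr_i[\ell_i^\top w^*\ne0]\le\mu.\tag{2}$$
For a no-instance, we claim that
$$\Pr_i\big[|\ell_i^\top w|\ge\tau|w_0|\big]\ge\nu\quad\text{for every }w.\tag{3}$$

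This is trivial if $w_0=0$, so assume $w_0=1$. At most one form of each edge has absolute value below $\tau$. Call the edge *tight* if one does, so that $\big||w_a-w_b|-1\big|<\tau$. Color each vertex $a$ by the parity of $\lfloor w_a+U\rfloor$, where $U$ is uniform on $[0,1)$. A tight edge is cut with probability at least $1-\tau$. Thus at most a $c_{\rm no}/(1-\tau)$ fraction of the edges are tight, which proves (3).

**Step 2: amplification.** Replace the list by all $r$-fold tensor products of its members, with $(0,\dots,0)$ as the new zeroth coordinate. Then (2) and (3) hold with $(\mu^r,\nu^r,\tau^r)$ in place of $(\mu,\nu,\tau)$.

For (2), use $(w^*)^{\otimes r}$. For (3), contract a given tensor one factor at a time, holding the remaining indices at zero. By (3), each contraction retains at least a $\tau$ fraction of the previous absolute value with conditional probability at least $\nu$.

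Choose a constant $r$ with $3(m+1)(\mu/\nu)^r\le\gamma^2$, and put
$$T=\left\lceil\frac{2(m+1)}{\gamma\nu^r}\right\rceil,\qquad M=\left\lceil\frac{4(T+\tau^{-r})}{\gamma}\right\rceil.$$
Then $T\mu^r\le\gamma$. From now on, the $\ell_i$ form the tensored list.

**Step 3: the switch.** Let $j$ range over all tuples $(i_1,\dots,i_T,\xi)$ with $\xi\in[M]^T$. Define
$$q_j(w)=\sum_{t=1}^T\xi_t\,\ell_{i_t}^\top w,\qquad p_j(w)=q_j(w)+w_0.$$
Since $r,T,M$ are constants, the switch has polynomial size and bounded coefficients. For a yes-instance it is $\gamma$-on, by a union bound.

**Step 4: no-instances.** Let $W$ be the matrix whose rows are the $m$ vectors in Definition 3.3. Let $b$ be its zeroth column, and put $z=\tau^rb$. Let $Y_1,\dots,Y_{T+1}$ be independent copies of $W\ell_i$. Applying the tensored form of (3) to $W^\top\phi$ gives
$$\Pr\big[|\phi^\top Y_t|\ge|\phi^\top z|\big]\ge\nu^r\quad\text{for all }\phi\in\mathbb R^m.\tag{4}$$

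Call $t\in[T+1]$ *essential* if deleting $\pm Y_t$ from the list increases the distance from $z$ to $\operatorname{conv}\{\pm Y_1,\dots,\pm Y_{T+1}\}$. By Carathéodory's theorem, at most $m+1$ indices are essential. By symmetry, $T+1$ is essential with probability at most $(m+1)/(T+1)$.

Suppose that $z\notin K:=\operatorname{conv}\{\pm Y_1,\dots,\pm Y_T\}$. Let $\pi$ be the projection of $z$ onto $K$, and put $\phi=z-\pi$. By (4), with conditional probability at least $\nu^r$, some $y\in\{\pm Y_{T+1}\}$ satisfies $\phi^\top y\ge\phi^\top z>\phi^\top\pi$. Moving from $\pi$ toward $y$ then decreases the distance to $z$, so $T+1$ is essential. Therefore
$$\Pr[z\notin K]\le\frac{m+1}{\nu^r(T+1)}\le\frac\gamma2.$$

Now fix $i_1,\dots,i_T$ for which $z\in K$, where $Y_t=W\ell_{i_t}$. Then $b=\sum_t\lambda_tY_t$ with $\|\lambda\|_1\le\tau^{-r}$. Given a convex set $C$, put $C'=\{\xi\in\mathbb R^T:\sum_t\xi_tY_t\in C\}$. The two events in Definition 3.3 are $\xi+\lambda\in C'$ and $\xi\in C'$.

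Shift one coordinate at a time. Every axis-parallel section of $C'$ is an interval, and an interval and its translate by $\lambda_t$ differ in at most $2(|\lambda_t|+1)$ integers. The two conditional probabilities thus differ by at most $2(\tau^{-r}+T)/M\le\gamma/2$. Adding the two errors proves the lemma. ∎

#### 3.3.2 A Low-Dimensional Switch

**Lemma 3.5.** *Fix $m,\gamma$. Given a graph on $[n]$ and $\kappa\ge2$, one can construct a switch on $\mathbb R^{3\kappa}$ in time $\rho(\kappa)n^{O(1)}$, for a computable $\rho$. It is $\gamma$-on if the graph has a $\kappa$-clique, and $(m,\gamma)$-off otherwise.*

*Proof.* Put
$$J=\lceil2\kappa m/\gamma\rceil,\qquad R=n\kappa J^\kappa,\qquad\tau=\frac1{40\kappa J^{2\kappa}}.$$
Write $w=(w_0,P,Q)\in\mathbb R^{3\kappa}$, where $P$ and $Q$ are polynomials of degrees at most $\kappa-1$ and $2\kappa-2$, represented by their coefficients. For $j\in[J]$ and integers $|t|\le R$, define the linear form
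$$E_{j,t}(w)=Q(j)-2tP(j)+t^2w_0.$$
When $w_0=1$, we have
$$E_{j,t}=(P(j)-t)^2+(Q-P^2)(j).\tag{5}$$
Let $V$ be the maximum of $0$ and the following forms:

1. $\pm(P(j)-tw_0)-E_{j,t}$, for all $j$ and $t$;
2. $w_0-P(i)$ and $P(i)-nw_0$, for $i\in[\kappa]$;
3. $w_0-E_{i,a}-E_{i',b}$, for distinct $i,i'\in[\kappa]$ and all $a,b\in[n]$ that are equal or nonadjacent.

Define
$$q_j=2V,\qquad p_j=\max\Big\{2V,\ \max_{|t|\le R}(\tau w_0-E_{j,t})\Big\}.$$
The construction takes the stated time.

**Completeness.** Let $a_1,\dots,a_\kappa$ be a clique, and interpolate $P(i)=a_i$. Newton's forward difference formula shows that $P$ is integer-valued on $\mathbb Z$. Lagrange's formula gives $|P(j)|\le R$ for $j\in[J]$.

Take $w=(1,P,P^2)$. The forms of type 1 are nonpositive because $|x|\le x^2$ for integers $x$. Those of type 2 are clearly nonpositive. Those of type 3 are nonpositive because $(a_i,a_{i'})\ne(a,b)$. Hence $q_j(w)=0$ and $p_j(w)=\tau$ for every $j$, the latter being attained at $t=P(j)$. Take $w^*=w/\tau$.

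**Soundness.** Suppose that some $w$ satisfies $p_j(w)\ne q_j(w)$ for at least $2\kappa-1$ indices. For each such $j$, choose $t$ with $\tau w_0-E_{j,t}>2V$. The forms of type 1 give $E_{j,t}\ge|P(j)-tw_0|-V$. Thus
$$\tau w_0>V+|P(j)-tw_0|.$$
In particular $w_0>0$, and we may rescale so that $w_0=1$. Then $V<\tau$, $|P(j)-t|<\tau$, and $|E_{j,t}|<\tau$.

By (5), the polynomial $Q-P^2$ has absolute value at most $2\tau$ at $2\kappa-1$ distinct points of $[J]$. Its degree is at most $2\kappa-2$, so Lagrange's formula yields
$$|(Q-P^2)(i)|\le(2\kappa-1)J^{2\kappa-2}\cdot2\tau\le\tfrac1{10}\qquad(i\in[\kappa]).$$
By the forms of type 2, there are $a_i\in[n]$ with $|P(i)-a_i|\le1/2$. Hence $E_{i,a_i}\le7/20$. If two of the $a_i$ were equal or nonadjacent, a form of type 3 would give $V\ge3/10>\tau$. Thus the $a_i$ form a clique.

If there is no clique, each $w$ therefore satisfies $p_j(w)=q_j(w)$ for all but $2\kappa-2$ indices. A union bound over $m$ vectors shows that the switch is $(m,\gamma)$-off. ∎

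#### 3.3.3 Approximation by Polytopes

The Demyanov difference is discontinuous, so the polytopes that replace $A$ and $B$ must be chosen with care.

**Lemma 3.6.** *For bodies $A,B\subseteq\mathbb R^k$ and $\eta>0$, there are rational polytopes $A',B'$ and a rational $\zeta>0$ such that $d_H(A',A)\le\eta$, $d_H(B',B)\le\eta$, and, in $\mathbb R^k$,*
$$A-B+\zeta\mathbb B\subseteq A'-B',\qquad D(A',B')\subseteq D(A,B)+\eta\mathbb B.$$
*If $A,B$ are zonoids, then $A',B'$ can be chosen as sums of rational segments.*

*Proof.* Fix a rational $0<\zeta\le\eta/(1+3\sqrt k)$. Let $X$ be uniform on the $k\times k$ matrices with operator norm $\|X-I\|\le\delta$. Define bodies $A_\delta,B_\delta$ by
$$\sigma_{A_\delta}(u)=\mathbb E\,\sigma_A(Xu),\qquad\sigma_{B_\delta}(u)=\mathbb E\,\sigma_B(Xu).$$
They tend to $A,B$ as $\delta\downarrow0$. They are zonoids if $A,B$ are, because zonoids are closed under linear images, Minkowski sums, and limits.

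For $u\ne0$, the vector $Xu$ has a density. By dominated convergence, both new support functions are differentiable at $u$, and
$$\nabla\sigma_{A_\delta}(u)-\nabla\sigma_{B_\delta}(u)=\mathbb E\big[X^\top\nabla(\sigma_A-\sigma_B)(Xu)\big].$$
This vector is within $O(\delta)$ of $D(A,B)$, uniformly in $u$. Fix $\delta$ so that this error and both Hausdorff errors are at most $\zeta/2$.

Take rational polytopes $A_n\to A_\delta$ and $B_n\to B_\delta$, using sums of rational segments in the zonoid case. Suppose that unit vectors $u_n$ tend to $u$, and that $a_n$ maximizes $u_n^\top a$ over $A_n$. Every limit point of $(a_n)$ maximizes $u^\top a$ over $A_\delta$, and so equals $\nabla\sigma_{A_\delta}(u)$. This gradient is continuous on the sphere, by convexity. Compactness now shows that the maximizers over $A_n$ converge to $\nabla\sigma_{A_\delta}$ uniformly on the sphere. The same holds for $B_n$.

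For large $n$, the polytopes $A_n,B_n$ are therefore within $\zeta$ of $A,B$, and Lemma 2.2(a) gives $D(A_n,B_n)\subseteq D(A,B)+\zeta\mathbb B$. Set
$$A'=A_n+[-3\zeta,3\zeta]^k,\qquad B'=B_n.$$
The Hausdorff bounds and the first inclusion follow by comparing support functions. The second inclusion follows from $D(A',B')\subseteq D(A_n,B_n)+[-3\zeta,3\zeta]^k$, which is an instance of Fact 2.1. ∎

#### 3.3.4 From Switches to Subdifferentials

**Lemma 3.7** (Lifting). *Fix $A,B,\eta$ as in Theorem 3.1. There are $\gamma\in(0,1)$ and a polynomial-time map from switches on $\mathbb R^N$ to homogeneous $1$-MC functions $h,g$ on $\mathbb R^{k+4kN}$ such that:*

- *$h,g$ are $\eta$-close to $(A,B)$;*
- *a $\gamma$-on switch gives case* Yes*, and a $(2k,\gamma)$-off switch gives case* No*;*
- *$h,g$ are binary if the switch is linear and $A,B$ are zonoids.*

*Proof.* **Construction.** We may assume that $\eta<1$ is rational. Apply Lemma 3.6 with $\eta/2$ to obtain $A',B',\zeta$. Choose an integer $L\ge1$ with $A',B'\subseteq L\mathbb B$, and let $n_B$ be the number of vertices of $B'$. These objects do not depend on the input. Put $N'=2kN$ and
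$$\gamma=\min\Big\{\frac\zeta{8L},\frac\eta{4Ln_B}\Big\},\qquad\lambda=\frac\eta{32N'},\qquad\theta=\frac{\lambda\zeta}{\zeta+8L}.$$
Divide the switch by a positive integer so that all its forms have norm at most $\theta/(8kL)$.

The variables are $u\in\mathbb R^k$, $w=(w_1,\dots,w_{2k})\in\mathbb R^{N'}$, and $z\in\mathbb R^{N'}$. Let $c_1,\dots,c_{2k}$ be the coordinate vectors of $\mathbb R^k$ and their negatives. Define
$$P_j(w)=\sum_ip_j(w_i)c_i,\qquad Q_j(w)=\sum_iq_j(w_i)c_i,$$
$$H=\mathbb E_j\Big[\sigma_{A'}(u+P_j(w))+L\sum_ip_j(w_i)\Big],\qquad G=\mathbb E_j\Big[\sigma_{B'}(u+Q_j(w))+L\sum_iq_j(w_i)\Big].$$
Writing $w^l,z^l$ for scalar coordinates, set
$$h=H+\lambda\sum_l\big(|z^l+w^l|+|z^l-w^l|\big),\qquad g=G+2\lambda\sum_l|z^l|.$$
Thus
$$f:=h-g=H-G+r,\qquad r(w,z)=2\lambda\sum_l(|w^l|-|z^l|)_+.$$
The term $r$ will make the inclusion in case Yes exact.

**Representation.** The $j$th summand of $H$ equals
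$$\max_{a\in\operatorname{ext}A'}\Big[a^\top u+\sum_i(L+a^\top c_i)p_j(w_i)\Big],$$
and the coefficients $L+a^\top c_i$ lie in $[0,2L]$. If $p_j$ has $I$ forms, each bracket expands into a maximum of at most $I^{2k}$ linear forms. The same applies to $G$. Since $k$ is fixed, $h,g$ are homogeneous $1$-MC functions of polynomial size.

The support function of a zonotope is a linear form plus a sum of absolute values of linear forms. Composition with a linear map preserves this shape, which proves the assertion about binary functions.

**Closeness.** Both $H$ and $G$ are $L$-Lipschitz in $u$ and $(\theta/2)$-Lipschitz in $w$. Each of the terms added to them is $(\eta/16)$-Lipschitz. Hence
$$|h(u,w,z)-\sigma_{A'}(u)|\le\tfrac\eta2\|(w,z)\|.$$
Since $h$ is the support function of $\partial h(0)$, we obtain $d_H(\partial h(0),A)\le\eta$. The argument for $g$ is identical.

**Gradients.** Let $\Omega$ be the set of points at which $H,G,r$ are differentiable and both $\sigma_{A'}$ and $\sigma_{B'}$ are differentiable at every $u+P_j(w)$ and $u+Q_j(w)$. For fixed $w$, the last condition excludes only a null set of $u$. Thus $\Omega$ has full measure. On $\Omega$,
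$$\nabla_uf=\mathbb E_j\big[\nabla\sigma_{A'}(u+P_j(w))-\nabla\sigma_{B'}(u+Q_j(w))\big].\tag{6}$$

**The switch is off.** For a vertex $b$ of $B'$, let $C_b$ be the interior of its normal cone. This is the convex set on which $\nabla\sigma_{B'}=b$. Rewrite (6) as
$$\mathbb E_j\nabla(\sigma_{A'}-\sigma_{B'})(u+P_j(w))+\sum_b\Big(\Pr_j[u+P_j(w)\in C_b]-\Pr_j[u+Q_j(w)\in C_b]\Big)b.$$
The first term belongs to $D(A',B')$. The preimage of $C_b$ under $t\mapsto u+\sum_it_ic_i$ is convex, so the second term has norm at most $n_BL\gamma\le\eta/4$. Also $\|\nabla_{(w,z)}f\|\le\theta+\eta/8\le\eta/4$. Every gradient on $\Omega$ therefore lies in $D(A,B)+\eta\mathbb B$, and Lemma 2.2(a) gives case No.

**The switch is on.** Take any vertices $a$ of $A'$ and $b$ of $B'$. Choose $y_a,y_b$ in the interiors of their normal cones, and write $y_a-y_b=\sum_it_ic_i$ with $t_i\ge0$. Set $u=y_b$ and $w_i=t_iw^*$. For at least a $1-\gamma$ fraction of the indices $j$,
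$$u+P_j(w)=y_a,\qquad u+Q_j(w)=y_b.$$
Choose $z$ with $|z^l|>|w^l|$ for all $l$, so that $r$ vanishes nearby. At a sufficiently close point of $\Omega$, we have
$$\|\nabla_uf-(a-b)\|\le4L\gamma\le\zeta/2,\qquad\|\nabla_wf\|\le\theta,\qquad\nabla_zf=0.$$
This gradient belongs to $\partial f(0)$. Fix a direction $e=(e_u,e_w,e_z)$. Maximizing over $a,b$ and using $A-B+\zeta\mathbb B\subseteq A'-B'$ gives
$$f^\circ(0;e)\ge\sigma_{A-B}(e_u)+\tfrac\zeta2\|e_u\|-\theta\|e_w\|.\tag{7}$$

Next take a point of $\Omega$ with $|w^l|>|z^l|>0$, $w^le_w^l\ge0$, and $z^le_z^l\le0$ for all $l$. There the derivative of $r$ in direction $e$ is $2\lambda(\|e_w\|_1+\|e_z\|_1)$. Since $\theta\le\lambda$ and $\sigma_{A-B}(e_u)\le2L\|e_u\|$,
$$f^\circ(0;e)\ge(2\lambda-\theta)\|e_w\|-2L\|e_u\|\ge\sigma_{A-B}(e_u)+\lambda\|e_w\|-4L\|e_u\|.\tag{8}$$

If $\lambda\|e_w\|\ge4L\|e_u\|$, use (8). Otherwise $\theta\|e_w\|\le\zeta\|e_u\|/2$, and we use (7). In both cases $f^\circ(0;e)\ge\sigma_{A-B}(e_u)$. Hence $A-B\subseteq\partial f(0)$. ∎

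*Proof of Theorem 3.1.* For (a), compose Lemma 3.4, with $m=2k$, and Lemma 3.7. The switch has bounded integer coefficients. The lifting introduces only fixed rationals and divisions by $J$, $N'$, and a scaling integer of polynomial magnitude. All data therefore have a common denominator and numerators of polynomial magnitude, so the hardness is strong.

For (b), use Lemma 3.5 instead. The dimension is $d=k+12k\kappa$, and the size is $\rho(\kappa)n^{O(1)}$ with an exponent independent of $\kappa$. Both conclusions follow. ∎

### 3.4 Proof of Theorem 3.2

**Lemma 3.8.** *If $h,g$ are convex with Lipschitz constants $L_h,L_g$, then*
$$2\operatorname{dist}(0,\partial(h-g)(x))\le L_h+L_g+\operatorname{dist}(0,\partial h(x)-\partial g(x)).$$

*Proof.* Use the notation of Lemma 2.2(b), and suppose that $\Delta:=\operatorname{dist}(0,\partial f(x))>0$. Some unit vector $e$ satisfies $f^\circ(x;-e)=-\Delta$. Apply (1) in direction $-e$, with $y=0$ and with $y=e$. This gives $\varphi(-e)\le-\Delta$ and $\varphi(e)\ge\Delta$. Hence
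$$2\Delta\le\varphi(e)-\varphi(-e)=\sigma_A(e)+\sigma_B(-e)-\sigma_{A-B}(-e)\le L_h+L_g+\operatorname{dist}(0,A-B).\qquad∎$$

*Proof of Theorem 3.2.* (a) Accept exactly when $\operatorname{dist}(0,\partial h(x)-\partial g(x))\le\alpha$, using Fact 2.3. Every $\alpha$-stationary point is accepted. By Lemma 3.8, every accepted point is $(1+\alpha/2)$-stationary.

(b) Choose $\eta>0$ with $\beta<1+\alpha/2-2\eta$. Since $\alpha\le\beta$, we have $\alpha/2<1-\eta$. Apply Theorem 3.1 to the intervals $A=[\alpha/2,1-\eta]$ and $B=-A$. Here $\sigma_A-\sigma_B$ is linear, and
$$A-B=[\alpha,2-2\eta],\qquad D(A,B)=\{1+\alpha/2-\eta\}.$$
Homogeneity and $\eta$-closeness make $h,g$ both $1$-Lipschitz. The distance from $0$ to $\partial(h-g)(0)$ is at most $\alpha$ in case Yes, and at least $1+\alpha/2-2\eta>\beta$ in case No. ∎

## 4 Sum Rule, Compatibility, and Tractability

### 4.1 The Two Cases Are Extremal

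Neither $A-B$ nor $D(A,B)$ can be improved in Theorem 3.1.

**Proposition 4.1.** *For bodies $A,B\subseteq\mathbb R^k$ and $\varepsilon>0$, there is $\eta>0$ such that, in every dimension $d\ge k$, all convex $h,g$ that are $\eta$-close to $(A,B)$ satisfy*
$$D(A,B)\subseteq\partial(h-g)(0)+\varepsilon\mathbb B,\qquad\partial(h-g)(0)\subseteq\partial h(0)-\partial g(0)\subseteq A-B+\varepsilon\mathbb B.$$

*Proof.* The second assertion holds when $2\eta\le\varepsilon$. For the first, put $\varphi=\sigma_A-\sigma_B$ and
$$\psi_R(e)=\max_{\|y\|\le R}[\varphi(y+e)-\varphi(y)].$$
By Lemma 2.2(a), these continuous functions increase to $\sigma_{D(A,B)}$ as $R\to\infty$. Dini's theorem gives an $R$ for which the error is at most $\varepsilon/2$ on the unit ball of $\mathbb R^k$. For a unit vector $e=(e',e'')\in\mathbb R^k\times\mathbb R^{d-k}$, closeness and (1) imply
$$(h-g)^\circ(0;e)\ge\psi_R(e')-2\eta(2R+1).$$
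Take $\eta=\varepsilon/(8R+4)$. ∎

### 4.2 A Dichotomy

**Definition 4.2** (Compatible bodies). Let $\Gamma$ be the set of pairs $(a,b)\in A\times B$ for which $a+b$ is an exposed point of $A+B$. The bodies $A,B$ are *compatible* if every $(a,b)\in A\times B$ with $a-b\in\operatorname{ext}(A-B)$ lies in the closure of $\Gamma$.

For polytopes, $\Gamma$ is finite and all extreme points are exposed. The definition then coincides with that of [14].

Call $(A,B)$ *locally tractable* if, for every $\varepsilon>0$, the following problem is solvable in polynomial time for some $\eta>0$. Given $v\in\mathbb Q^k$ and rational $1$-MC functions $h,g$ that are $\eta$-close to $(A,B)$, distinguish
$$v\in\partial(h-g)(0)\qquad\text{from}\qquad\operatorname{dist}(v,\partial(h-g)(0))>\varepsilon.$$
This is a stationarity test for $h-g$ tilted by a linear function.

**Theorem 4.3** (Dichotomy). *For bodies $A,B\subseteq\mathbb R^k$, the following are equivalent.*

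(a) *$A$ and $B$ are compatible.*

(b) *$D(A,B)=A-B$.*

(c) *All convex $h,g:\mathbb R^k\to\mathbb R$ with $\partial h(0)=A$ and $\partial g(0)=B$ satisfy $\partial(h-g)(0)=A-B$.*

*If these conditions hold, $(A,B)$ is locally tractable by SRR. If they fail, there is $\varepsilon>0$ for which the problem above is strongly NP-hard and W[1]-hard for every $\eta>0$.*

*Proof.* The face of $A+B$ in a given direction is the sum of the corresponding faces of $A$ and $B$. Thus $\Gamma$ consists of the pairs $(\nabla\sigma_A(u),\nabla\sigma_B(u))$ at common differentiability points. Lemma 2.2(a) gives
$$D(A,B)=\operatorname{conv}\{a-b:(a,b)\in\operatorname{cl}\Gamma\}.\tag{9}$$
Since a body is the convex hull of its extreme points, (a) implies (b).

Conversely, under (b), every extreme point of $A-B$ belongs to the generating set in (9). Its decomposition is unique. Indeed, if $a-b=a'-b'$ is extreme, then it is the midpoint of $a-b'$ and $a'-b$, which forces $(a,b)=(a',b')$. Hence (a) holds.

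Lemma 2.2(b) shows that (b) implies (c). Taking $h=\sigma_A$ and $g=\sigma_B$ proves the converse.

Suppose that (b) holds. Choose $\eta$ from Proposition 4.1 for the error $\varepsilon/2$. Then
$$\partial(h-g)(0)\subseteq\partial h(0)-\partial g(0)\subseteq\partial(h-g)(0)+\varepsilon\mathbb B,$$
so it suffices to test whether $v\in\partial h(0)-\partial g(0)$.

Suppose that (b) fails. Choose $v_0\in A-B$ with $2\varepsilon:=\operatorname{dist}(v_0,D(A,B))>0$. It is enough to consider $\eta\le\varepsilon$. Take a rational $v$ within $\eta/2$ of $v_0$, and apply Theorem 3.1 to $(A+v-v_0,B)$ with error $\eta/2$. The resulting functions are $\eta$-close to $(A,B)$. In case Yes, $v\in\partial(h-g)(0)$. In case No, its distance from that set is at least $2\varepsilon-\eta/2>\varepsilon$. ∎

For convex PA functions, the equivalence of compatibility and the exact sum rule is due to Tian and So [14, Section 4.4].

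### 4.3 Binary Functions in Low Dimension

**Proposition 4.4.** *Let $h,g$ be $1$-Lipschitz binary $1$-MC functions, let $x$ be a point, and let $0<\varepsilon\le1/2$, all with rational data of size $s$. A randomized algorithm finds, in time $(d/\varepsilon)^{O(d)}s^{O(1)}$, a finite set $K\subseteq\partial(h-g)(x)$ such that $\partial(h-g)(x)\subseteq\operatorname{conv}K+\varepsilon\mathbb B$ with probability at least $2/3$.*

*Proof.* For small $y$, the function $(h-g)(x+y)$ is an affine function plus $\sum_{i=1}^n\pm|z_i^\top y|$, with $z_i\ne0$. We may assume $n\ge1$. Both convex subdifferentials have width at most $2$ in each coordinate, so $\sum_i\|z_i\|_1\le2d$. Sample
$$M=\big\lceil(4d/\varepsilon)(2d\ln(n+1)+2)\big\rceil$$
hyperplanes $z_i^\perp$ independently, with probabilities proportional to $\|z_i\|_1$.

The full arrangement has at most $(n+1)^d$ open cells. If the gradients on two cells differ by more than $\varepsilon$, one sample separates these cells with probability at least $\varepsilon/(4d)$. By a union bound, the samples separate all such pairs with probability at least $2/3$.

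Enumerate the at most $(M+1)^d$ cells of the sampled arrangement by incremental linear programming. In each cell, choose a point outside all $n$ hyperplanes and put the gradient of the local model at that point in $K$. On the event above, every gradient of the local model is within $\varepsilon$ of $K$. The time bound follows from $(\ln(n+1))^d\le d!\,(n+1)$. ∎

## 5 Applications

Both applications use the linear switch of Lemma 3.4 with $m=1$ and a small rational $\gamma$. We rescale it so that all its forms have norm at most $\gamma$, and identify forms with their coefficient vectors.

### 5.1 A Single ReLU Neuron

The network instances in [14, 15] use max-pooling. At depth one, a single neuron suffices, with the largest possible gap.

**Corollary 5.1.** *For data $\|x_i\|\le1$ and labels $y_i\in\{-1,1\}$, let*
$$\mathcal L(\vartheta)=\frac1{2n}\sum_{i=1}^n\big((x_i^\top\vartheta)_+-y_i\big)^2,\qquad\Delta=\operatorname{dist}(0,\partial\mathcal L(0)).$$
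*Then $\Delta\le1/2$. For every fixed $0<\eta<1/4$, it is NP-hard to distinguish $\Delta\le\eta$ from $\Delta\ge1/2-\eta$.*

*Proof.* The function $t_+^2$ is continuously differentiable with zero derivative at $0$. We may therefore replace $\mathcal L$ by $-\frac1n\sum_iy_i(x_i^\top\vartheta)_+$. Split this sum by labels as $h-g$. Then $L_h+L_g\le1$ and $0\in\partial h(0)\cap\partial g(0)$, so Lemma 3.8 gives $\Delta\le1/2$.

For hardness, use the points $(1-\gamma)(1,p_j)$ with label $-1$ and the points $-(1-\gamma)(1,q_j)$ with label $1$. For $\vartheta=(u,w)$, the resulting homogeneous function is
$$\frac{1-\gamma}2\,\mathbb E_j\big[(u+p_j(w))_+-(-u-q_j(w))_+\big].$$
If the switch is on, all but a $\gamma$ fraction of the summands vanish near $(1/2,-w^*)$. Lemma 2.2(a) gives $\Delta\le\gamma$. If it is off, the derivative in $u$ is, almost everywhere,
$$\frac{1-\gamma}2\Big(1+\Pr_j[u+p_j(w)>0]-\Pr_j[u+q_j(w)>0]\Big)\ge\frac12-\gamma.$$
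Take $\gamma\le\eta$. ∎

### 5.2 Near-Approximate Stationarity with an Exact Sum Rule

A point is *$(\varepsilon,\delta)$-near-approximately stationary* (NAS) if it lies within distance $\delta$ of an $\varepsilon$-stationary point. The robust test of [14, Section 5] calls an oracle for $\varepsilon$-stationarity, and its detection radius depends on a separation constant of the instance. The next result shows that some such dependence is needed even when the oracle runs in polynomial time, unless $\mathsf P=\mathsf{NP}$.

**Corollary 5.2.** *Fix rationals $0<\eta<1/2$ and $\delta>0$. Consider $1$-Lipschitz binary $1$-MC functions $h,g$ for which the sum rule is exact at every point. It is NP-hard to distinguish the case in which the origin is $(\eta,\delta)$-NAS for $h-g$ from the case in which no point is $(1-\eta)$-stationary.*

*Proof.* Choose an integer $K>3/\eta$, and put $\gamma=1/K$. With $t$ uniform on $[K]$, define
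$$h=(1-\gamma)\mathbb E_{j,t}(u+p_j(w)+t+\xi_{j,t})_+,\qquad g=(1-\gamma)\mathbb E_{j,t}(-u-q_j(w)-t-\xi'_{j,t})_+.$$
These functions are $1$-Lipschitz. The $2JK$ offsets $\xi_{j,t},\xi'_{j,t}$ are the distinct powers $\xi,\xi^2,\dots,\xi^{2JK}$ of a number $\xi$ chosen as follows.

By Cramer's rule, we can compute an integer $\Lambda$ of polynomial bit length such that every minimal linear dependence in the list of normals $(1,p_j),(1,q_j)$ has integer coefficients $c_i$ with $\sum_i|c_i|\le\Lambda$. Put $\xi=1/(2\Lambda)$. If the corresponding affine forms vanished at one point, then $\sum_ic_i\xi^i$ would be an integer. This sum has absolute value at most $1/2$. It is also nonzero, because its lowest-order term dominates the others.

The active normals at each point are therefore linearly independent. In particular, the subspaces parallel to $\partial h$ and $\partial g$ meet only at zero. This transversality condition implies the exact sum rule [14, Section 4.5].

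If the switch is on, all but a $\gamma$ fraction of the summands vanish near $(0,-(K+1)w^*)$. That point is $2\gamma$-stationary.

Suppose that the switch is off. Since all offsets lie in $(0,1)$, almost everywhere
$$\begin{aligned}\frac{\partial_u(h-g)}{1-\gamma}&\ge\Pr_{j,t}[u+p_j(w)+t>0]+\Pr_{j,t}[u+q_j(w)+t+1\le0]\\&\ge\Pr_{j,t}[u+q_j(w)+t>0]-\gamma+\Pr_{j,t}[u+q_j(w)+t\le0]-\frac1K\\&=1-2\gamma.\end{aligned}$$
Thus every Clarke subgradient at every point has norm at least $1-3\gamma>1-\eta$.

Finally, Lemma 3.4 and the known rescaling give an explicit bound on $\|w^*\|$. Replace $h,g$ by $c\,h(\cdot/c)$ and $c\,g(\cdot/c)$ for a small rational $c>0$ of polynomial bit length. This moves the point $(0,-(K+1)w^*)$ into $\delta\mathbb B$ and preserves all the other properties. ∎

## 6 Closing Remarks

For $1$-Lipschitz components, SRR attains the exact polynomial-time threshold for testing Clarke stationarity, unless $\mathsf P=\mathsf{NP}$. The matching lower bound holds at depth one, and hardness occurs arbitrarily close to every pair of convex sets for which the sum rule fails.

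Our reductions treat $\eta$ as a constant and use small coefficients in the added coordinates. They do not determine the best dependence of the running time on $\eta$, or the threshold when the affine pieces satisfy a quantitative conditioning assumption.
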